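# Unbiasedness of volume sampling via the normal equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Dereziński and Warmuth proved that the pseudoinverse of a volume sampled set of columns, padded with zeros, is an unbiased estimator of the pseudoinverse of the whole matrix. We give a proof that consists of one row operation, one column operation and one exchange of sums. It shows that the average of the subset least squares solutions satisfies the normal equations of the full problem. All sample sizes and all full rank matrices are treated at once. There is no induction, and neither the Cauchy–Binet formula nor the value of the normalizing constant is needed.

The same method gives the second moment of the estimator and the factor $d+1$ for the expected loss, including the inequalities for matrices that are not in general position.

## 1 Introduction

Fix a matrix $X\in\mathbb R^{d\times n}$ of rank $d$ with columns $x_1,\dots,x_n$, and a size $s\in\{d..n\}$. For $S\subseteq\{1..n\}$, write $X_S$ for the submatrix formed by the columns in $S$, and $I_S$ for the diagonal matrix of the indicator of $S$. *Volume sampling* draws a set $S$ of size $s$ with probability proportional to $\det(X_SX_S^\top)$. The main theorem of Dereziński and Warmuth [6, Theorem 3] is

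$$\mathbb E\big[(XI_S)^+\big]=X^+ .$$

Equivalently, for every label vector $y\in\mathbb R^n$, the least squares solution $w_S$ computed from the examples in $S$ is on average the solution $w^*$ computed from all $n$ examples.

Our proof rests on one observation: *the residual of $w_S$ at example $j$, multiplied by $\det(X_SX_S^\top)$, does not change when $j$ is added to $S$.* For $d=1$ this product is $\sum_{i\in S}x_i(x_iy_j-y_ix_j)$, and the term $i=j$ is zero.

To check the normal equations for $\mathbb E[w_S]$, we must add up the vectors $x_j$, each multiplied by its weighted residual. The terms with $j\in S$ cancel by the normal equations of $S$. By the observation, the remaining terms are in-sample terms of sets of size $s+1$, so they cancel for the same reason.

Section 3 carries this out and also proves the second moment formula [6, Theorem 4]. Section 4 derives the loss formula [6, Theorem 5]. No cited result is used in the proofs.

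## 2 Related work

For $s=d$, unbiasedness goes back to Jacobi [12] and appears in [3, 4]. Ermakov and Zolotukhin [10] found the mean and the variance in the setting of Monte Carlo integration; see Kassel and Lévy [13] for the history. The determinant-weighted representation of $w^*$ for larger subsets appears in Wu's work on the jackknife [17]. The trace of the second moment formula is due to Avron and Boutsidis [2].

Earlier proofs for general $s$ follow two routes. The first, taken in [6, 7], realizes volume sampling by deleting columns one at a time. It computes the law of this chain, and then uses the Sherman–Morrison formula to show that each deletion preserves the mean.

The second route uses Cramer's rule and the Cauchy–Binet formula. For $s=d$, see [3, 13] and [11, Lemma D.1]. Larger sizes can be reduced to $s=d$ by a coupling [7]. Rhee, Byun and Seo [16] proceed this way and reach degenerate matrices by polynomial continuation. The shortest earlier proof we know works directly with the extension

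$$\sum_{|S|=s}\det(X_SB_S^\top)=\binom{n-d}{s-d}\det(XB^\top), \tag{1}$$

where $B$ is $X$ with one row replaced by $y^\top$ (see [8] for such identities in random design). By Cramer's rule, this instance of (1) is one coordinate of the theorem with its denominator cleared, and the instance $B=X$ supplies the denominator. The deduction is brief because (1) has already evaluated the sum over subsets.

Our proof of unbiasedness needs neither half of that argument. It uses no formula for $w_S$ and evaluates no sum of determinants, since the terms cancel inside each set of size $s+1$. The table compares the ingredients. A further proof of the loss formula follows from the analysis of randomized pivoting in [5], as Epperly [9] observed.

| Result | Original proof [6] | Cauchy–Binet route | This paper |
|---|---|---|---|
| Mean | deletion chain and its law, Sherman–Morrison | Cramer's rule, (1) | Lemma 1, exchange of sums |
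| Second moment | the same chain, Sherman–Morrison | (1) for determinants and for cofactors | the same steps for adjugates, a ratio of normalizers |
| Loss | leave-one-out loss lemma, base times height, Cauchy–Binet | Cramer's rule, Cauchy–Binet, Schur complement | Lemma 1, the mean |

Three ideas below are borrowed. Lemma 1 is the classical leave-one-out (PRESS) residual identity [1] with its denominator cleared. Checking that a weighted average satisfies the defining equations is a familiar way to prove Kirchhoff's spanning tree formula, which is a case of $s=d$; compare [14, 15]. Grouping the loss by sets of size $d+1$ comes from [6]. Our contribution is to sum the residual identity against the normal equations, an argument we have not seen used for these theorems.

## 3 Unbiased estimators

Fix $y\in\mathbb R^n$. For every $S\subseteq\{1..n\}$ and every $j\in\{1..n\}$, define

$$G_S=\sum_{i\in S}x_ix_i^\top,\qquad v_S=\det G_S,\qquad w_S=(XI_S)^{+\top}y,\qquad r_j(S)=y_j-x_j^\top w_S .$$

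Whatever the rank of $X_S$, the vector $w_S$ minimizes $\sum_{i\in S}(y_i-x_i^\top w)^2$. It therefore satisfies the normal equations

$$\sum_{i\in S}r_i(S)\,x_i=0. \tag{2}$$

We write $S+j$ and $T-j$ for adding and removing an index.

**Lemma 1.** *For every set $S$ and every $j\notin S$,*

$$v_S\,r_j(S)=v_{S+j}\,r_j(S+j).$$

**Proof.** For any set $U$, consider

$$D(U)=\det\begin{pmatrix}\sum_{i\in U}x_ix_i^\top & x_j\\[2pt] \sum_{i\in U}y_ix_i^\top & y_j\end{pmatrix}.$$

Subtract $w_U^\top$ times the upper block of rows from the last row. By (2), the last row becomes $(0,\dots,0,r_j(U))$, so $D(U)=v_U\,r_j(U)$. Passing from $U=S$ to $U=S+j$ adds multiples of the last column to the other columns, so $D(S)=D(S+j)$. ∎

Nothing was inverted, so the lemma covers sets of volume zero as well.

### 3.1 Volume sampling

Put $V_s=\sum_{|S|=s}v_S$. This is positive for $d\le s\le n$, because $X$ has $d$ independent columns. Size $s$ volume sampling gives $S$ the probability $v_S/V_s$, and expectations run over the sets of positive probability.

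In all sums below, $S$ ranges over the sets of size $s$ and $T$ over the sets of size $s+1$. Setting $T=S+j$ matches the pairs $(S,j)$ having $j\notin S$ one-to-one with the pairs $(T,j)$ having $j\in T$. This is our exchange of sums. If $s=n$, there are no such pairs and $V_{n+1}=0$.

### 3.2 The two expectation formulas

**Theorem 2** ([6, Theorem 3 and Proposition 7]). *For every $X\in\mathbb R^{d\times n}$ of rank $d$ and every $s\in\{d..n\}$, size $s$ volume sampling satisfies*

$$\mathbb E\big[(XI_S)^+\big]=X^+ .$$

*Equivalently, $\mathbb E[w_S]=w^*$ for every $y$, where $w^*=X^{+\top}y$.*

The second moment of this estimator is the mean of $(XI_S)^{+\top}(XI_S)^+=(X_SX_S^\top)^{-1}$.

**Theorem 3** ([6, Theorem 4]). *Under the same hypotheses,*

$$\mathbb E\big[(X_SX_S^\top)^{-1}\big]\preceq\frac{n-d+1}{s-d+1}\,(XX^\top)^{-1},$$

*with equality if every set of size $s$ has positive volume.*

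**Proof of Theorem 2.** Let $\bar w=\mathbb E[w_S]$. Apply (2), then Lemma 1, then (2) again:

$$V_s\,X(y-X^\top\bar w)\;=\;\sum_S\sum_{j\notin S}v_S\,r_j(S)\,x_j\;=\;\sum_T v_T\sum_{j\in T}r_j(T)\,x_j\;=\;0 .$$

Hence $\bar w=(XX^\top)^{-1}Xy=X^{+\top}y$. Since $y$ was arbitrary and the law of $S$ does not depend on it, the matrix identity follows. ∎

This completes the proof of the main theorem. The second moment uses the same column operation and the same exchange of sums.

**Proof of Theorem 3.** Let $A_S$ be the adjugate of $G_S$, so that $A_SG_S=v_SI$. The $k$th entry of $A_Sx_j$ is the determinant of $G_S$ with its $k$th column replaced by $x_j$. Adding $j$ to $S$ adds multiples of $x_j$ to the other columns, so $A_Sx_j=A_{S+j}x_j$. Splitting $XX^\top=G_S+\sum_{j\notin S}x_jx_j^\top$ now gives

$$\sum_S A_S\,XX^\top=\sum_S A_SG_S+\sum_T A_T\sum_{j\in T}x_jx_j^\top=(V_s+V_{s+1})\,I. \tag{3}$$

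The ratio $V_{s+1}/V_s$ comes from a trace count, as in [6]. If $v_T>0$ and $j\in T$, then Lemma 1 with $y$ equal to the $j$th unit vector reads $v_{T-j}=v_T(1-x_j^\top G_T^{-1}x_j)$. Since $\sum_{j\in T}x_j^\top G_T^{-1}x_j=\operatorname{tr}I=d$, we get

$$\sum_{j\in T}v_{T-j}=(s+1-d)\,v_T .$$

If $v_T=0$, both sides vanish. Summing over $T$ yields $(n-s)V_s=(s+1-d)V_{s+1}$, so (3) becomes

$$\frac{n-d+1}{s-d+1}\,(XX^\top)^{-1}=\frac1{V_s}\sum_SA_S=\mathbb E\big[G_S^{-1}\big]+\frac1{V_s}\sum_{S:\,v_S=0}A_S .$$

The last sum is empty when all volumes are positive. It is always positive semidefinite, because $A_S$ is the limit of $\det(G_S+\varepsilon I)(G_S+\varepsilon I)^{-1}$ as $\varepsilon\downarrow0$. ∎

## 4 Linear regression with $d$ labels

Let $L(w)=\|X^\top w-y\|^2$ be the loss on all $n$ examples. The matrix $X$ is in *general position* if any $d$ of its columns are linearly independent.

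**Theorem 4** ([6, Theorem 5]). *For every $X\in\mathbb R^{d\times n}$ of rank $d$ and every $y\in\mathbb R^n$, size $d$ volume sampling satisfies*

$$\mathbb E[L(w_S)]\le(d+1)\,L(w^*),$$

*with equality if $X$ is in general position.*

The proof is in Section 4.1. The usual bias–variance argument then gives the averaging result [6, Theorem 8].

**Corollary 5.** *For independent size $d$ volume samples $S_1,\dots,S_k$,*

$$\mathbb E\Big[L\Big(\frac1k\sum_{t=1}^k w_{S_t}\Big)\Big]\le\Big(1+\frac dk\Big)L(w^*),$$

*with equality if $X$ is in general position.*

**Proof.** The normal equations give $L(w)=L(w^*)+\|X^\top(w-w^*)\|^2$ for all $w$. The vectors $X^\top(w_{S_t}-w^*)$ are independent and, by Theorem 2, have mean zero. By Theorem 4, each has expected squared norm at most $d\,L(w^*)$, with equality in general position. Averaging $k$ of them divides the expected squared norm by $k$. ∎

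### 4.1 Proof of Theorem 4

For any set $U$, let $\ell_U=\sum_{i\in U}r_i(U)^2$. Then

$$\sum_{i\in U}r_i(U)\,(y_i-x_i^\top w)=\ell_U\qquad\text{for all }w\in\mathbb R^d. \tag{4}$$

Indeed, this holds at $w=w_U$, and by (2) the left side does not depend on $w$.

Now take $s=d$. If $v_S>0$, then $X_S$ is invertible, so $r_i(S)=0$ for all $i\in S$. We express both losses through the nonnegative numbers $v_T\ell_T$.

*The optimal loss.* For $U=\{1..n\}$ and $w=0$, equation (4) says that $L(w^*)=\sum_j(y_j-x_j^\top w^*)\,y_j$. By Theorem 2, the factor in parentheses is $\mathbb E[r_j(S)]$. Lemma 1 and (4) with $w=0$ therefore give

$$V_d\,L(w^*)=\sum_S\sum_{j\notin S}v_S\,r_j(S)\,y_j=\sum_Tv_T\sum_{j\in T}r_j(T)\,y_j=\sum_Tv_T\,\ell_T. \tag{5}$$

*The expected loss.* Suppose $v_S>0$, $j\notin S$ and $T=S+j$. For $U=T$ and $w=w_S$, only the term $i=j$ survives in (4), so $r_j(T)\,r_j(S)=\ell_T$. Multiplying by $v_T$ and using Lemma 1, we get $v_S\,r_j(S)^2=v_T\ell_T$. Summing over all such pairs $(S,j)$ gives

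$$V_d\,\mathbb E[L(w_S)]=\sum_Tm_T\,v_T\,\ell_T,\qquad\text{where } m_T=\#\{j\in T:\ v_{T-j}>0\}. \tag{6}$$

We always have $m_T\le d+1$, and in general position $m_T=d+1$ for every $T$. Comparing (5) with (6) proves the theorem. ∎

## 5 Conclusions

Weighting by squared volume turns an out-of-sample residual of one set into an in-sample residual of a set with one more element. In-sample residuals are orthogonal to the inputs, and this accounts for the unbiasedness of volume sampling at every size. The same passage from size $s$ to size $s+1$ gives the second moment. It also gives the loss formula, in which $d+1$ counts the ways to leave one example out of a set of size $d+1$.
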